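# A Short Proof of Convergence to a Ball for Hybrid Feedback Optimization of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant by running an optimization algorithm on its measured outputs. Chuy, Hale, and Sanfelice modeled a continuous-time linear plant driven by discrete-time projected gradient descent as a hybrid system, and they gave an exponential bound on the distance from its state to a ball about the optimal steady state. In this work, we prove that bound using compactness of the input set and one application of variation of constants, with no convergence analysis of gradient descent. We cover all initial conditions and give an explicit value for the constant $M$ that the original statement leaves unspecified. Our only stability hypothesis is the plant estimate $\|e^{At}\|\le M_0e^{-\rho t}$. The original proof also uses this estimate, and we show that it is necessary when $M$ is independent of the initial condition. No upper bound on the stepsize and no timescale separation are needed.

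## I. Introduction

In feedback optimization, an algorithm in the loop uses output measurements to move a plant toward an optimal steady state [2]. The plant typically evolves in continuous time, while the algorithm runs in discrete time. Chuy, Hale, and Sanfelice [1] described this interconnection in the hybrid systems framework of [3]. Their main convergence result [1, Theorem 1] states that the plant state approaches a ball about the optimal steady state exponentially fast, and [1, Theorem 2] is its global version.

The proof in [1] compares the applied input $u$ with the optimal input $\tilde u$ by writing
$$
u-\tilde u=(u-u^*)+(u^*-\tilde u),
$$
where $u^*$ is the minimizer associated with a sampled output. The first term is handled by counting gradient iterations, proving a contraction estimate, and summing over the intervals on which the input is held. The second term is bounded by the diameter of the input set. Our observation is that this diameter already bounds $u-\tilde u$. The splitting can therefore be dropped, together with all of the work on its first term.

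This paper makes three contributions.

- We prove the bound of [1, Theorem 1] in a few lines, for plants with $\|e^{At}\|\le M_0e^{-\rho t}$, controller states that start in their constraint sets, and all $M$ above an explicit threshold (Theorem 1).
- With a larger explicit threshold, we prove the same bound from every initial condition. This gives both convergence theorems of [1] (Theorem 2).
- We show that the plant estimate is necessary for a uniform $M$ (Corollary 1), and that neither our additive constant nor the smallest radius given by our argument can be reduced in general (Section VI).

One qualification is unavoidable. In [1], $\rho$ is the decay rate of the slowest eigenvalues of a Hurwitz matrix $A$. If one of those eigenvalues has a nontrivial Jordan block, then the bound at that exact rate is false for every $M$ that is independent of the initial condition. For such plants we prove the bound at every smaller rate. We also prove it at the exact rate on bounded sets of initial conditions, provided that the ball has positive radius.

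The estimate at the center of our proof is the textbook input-to-state stability estimate for linear systems [4, Sec. 4.9], a stability notion due to Sontag [5]. Variation of constants and the diameter bound both appear in [1] as well. What we add is that they suffice for the stated bound. Work in [6]–[8] studies stability of sampled-data loops with an optimization algorithm as the controller, and [9] adapts the model of [1] to satellite rendezvous with time-varying disturbances. We know of no earlier proof of the theorems considered here other than the one in [1], and we use none of that paper's results. Its finite-horizon robustness result [1, Theorem 3] is a separate statement that we do not revisit.

Section II fixes the setting, and Section III recalls the model and the bound. Section IV records elementary properties of solutions. Section V proves convergence, Section VI gives examples, and Section VII concludes.

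## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|v\|_S$ for the distance from $v$ to a set $S$, and $B_r(\tilde x)$ for the closed ball of radius $r$ about $\tilde x$. The input set $\mathcal U\subset\mathbb R^m$ is non-empty, compact, and convex. Its diameter is $d_{\mathcal U}$, and $\Pi_{\mathcal U}$ is the Euclidean projection onto it.

### B. Feedback Optimization Setup

The plant is
$$
\dot x=Ax+Bu,\qquad y=\Psi x+d, \tag{1}
$$
with state $x\in\mathbb R^n$, output $y\in\mathbb R^p$, and constant disturbance $d$.

**Assumption 1.** The constants $M_0\ge1$ and $\rho>0$ satisfy
$$
\|e^{At}\|\le M_0e^{-\rho t}\quad\text{for all }t\ge0. \tag{2}
$$

**Remark 1.** Assumption 1 implies that $A$ is Hurwitz. Conversely, let $A$ be Hurwitz and set $\rho_A:=\min_i|\mathfrak{Re}\,\lambda_i(A)|$. By the Jordan form, (2) holds with some $M_0$ for each $\rho\in(0,\rho_A)$. It holds with some $M_0$ for $\rho=\rho_A$ exactly when the eigenvalues with real part $-\rho_A$ are semisimple. The proof in [1] uses (2) with $\rho=\rho_A$.

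Let $H:=-\Psi A^{-1}B$ and
$$
\Phi(u,y):=\tfrac12u^\top Q_uu+\tfrac12(y-\hat y)^\top Q_y(y-\hat y),
$$
where $Q_u$ and $Q_y$ are symmetric positive definite and $\hat y$ is a desired output. The optimal input $\tilde u$ minimizes $\Phi(u,Hu+d)$ over $\mathcal U$, and the optimal steady state is $\tilde x:=-A^{-1}B\tilde u$. For a stepsize $\gamma>0$, set
$$
L:=\lambda_{\max}(Q_u+H^\top Q_yH),\qquad q:=1-2\gamma\lambda_{\min}(Q_u)+\gamma^2L^2. \tag{3}
$$
Since $\lambda_{\min}(Q_u)\le L$, we have $q\ge(1-\gamma L)^2\ge0$. Our convergence proofs use no other property of $q$.

### C. Background on Hybrid Systems

We use the terminology of [3]. A solution $\phi$ is parameterized by pairs $(t,j)$, where $t$ is elapsed time and $j$ counts jumps. It may flow while in a flow set $C$ and may jump from a jump set $D$. It is *maximal* if it cannot be extended, *complete* if its domain is unbounded, and *Zeno* if it is complete while $t$ stays bounded.

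## III. The Hybrid Model and Its Convergence Bound

We address two problems.

**Problem 1.** Prove the bound of [1, Theorem 1], recalled in (9) below, without analyzing the convergence of gradient descent.

**Problem 2.** Extend that bound to all initial conditions, and determine for which plants it holds at the rate $\rho_A$.

### A. Flows and Jumps

The system $\mathcal H_{FO}$ of [1] has state $(x,w)$, where $w:=(u,y_s,z,\tau_c,\tau_g)$ is the controller state. It consists of the applied input, the sampled output, the current iterate, and two timers. Given $0<\tau_{c,\min}\le\tau_{c,\max}$ and $\tau_{g,comp}>0$, the flow and jump sets are
$$
C:=\{\tau_c\in[0,\tau_{c,\max}],\ \tau_g\in[0,\tau_{g,comp}]\},\qquad D:=\{\tau_c=0\text{ or }\tau_g=0\}.
$$
During flows, $u$, $y_s$, and $z$ are constant, and
$$
\dot x=Ax+Bu,\qquad \dot\tau_c=\dot\tau_g=-1. \tag{4}
$$
When $\tau_g=0$ and $\tau_c\ge0$, a *gradient jump* sets
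$$
z^+=\Pi_{\mathcal U}\big[z-\gamma\big(Q_uz+H^\top Q_y(y_s-\hat y)\big)\big],\qquad \tau_g^+=\tau_{g,comp}. \tag{5}
$$
When $\tau_c=0$ and $\tau_g\ge0$, an *input jump* sets
$$
u^+=z,\qquad y_s^+=Hu+d,\qquad \tau_c^+\in[\tau_{c,\min},\tau_{c,\max}]. \tag{6}
$$
Components that are not listed keep their values. If both timers are zero, then either jump may occur first.

### B. The Convergence Bound

Let $\mathcal Y:=H\mathcal U+d$ and
$$
\mathcal W:=\mathcal U\times\mathcal Y\times\mathcal U\times[0,\tau_{c,\max}]\times[0,\tau_{g,comp}].
$$
For a rate $\rho>0$, a constant $M\ge1$, and an integer $\ell\ge1$, abbreviate
$$
c:=\frac{M\|B\|d_{\mathcal U}}{\rho},\qquad a:=e^{-\rho\tau_{c,\min}},\qquad s:=q^{\ell/2}, \tag{7}
$$
and define
$$
r:=c\,(2-a+s),\qquad K:=Mc\,\big(2-e^{-\rho\tau_{c,\max}}+s\big)-c\,(1+s/a). \tag{8}
$$
The target set is $\mathcal A:=B_r(\tilde x)\times\mathcal W$, and the bound to be proved is
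$$
\|\phi(t,j)\|_{\mathcal A}\le e^{-\rho t}\big(M\|\phi(0,0)\|_{\mathcal A}+K\big)\quad\text{for all }(t,j)\in\operatorname{dom}\phi. \tag{9}
$$

The hypotheses in [1] are that $A$ is Hurwitz, $\ell\tau_{g,comp}\le\tau_{c,\min}$, and $\gamma<2/(\lambda_{\min}(Q_u)+L)$. With $\rho=\rho_A$ and an unspecified constant $M\ge1$, Theorem 1 of [1] asserts (9) and $\lim_{t+j\to\infty}\|\phi(t,j)\|_{\mathcal A}=0$ for maximal solutions with
$$
\tau_c(0,0)\in[\tau_{c,\min},\tau_{c,\max}],\quad \tau_g(0,0)=\tau_{g,comp},\quad z(0,0)=u(0,0). \tag{10}
$$
Theorem 2 of [1] drops (10) and replaces $\tau_{c,\max}$ by $2\tau_{c,\max}$ in $K$, which can only increase $K$. Proving (9) for all solutions therefore proves both bounds.

## IV. Properties of Solutions

The following proposition contains all that the proof of Theorem 1 needs about the hybrid dynamics.

**Proposition 1.** Every maximal solution to $\mathcal H_{FO}$ that starts in $C$ is complete, and $t\to\infty$ as $t+j\to\infty$ along it. In particular, it is non-Zeno. If a solution has $w(0,0)\in\mathcal W$, then $w$ remains in $\mathcal W$.

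*Proof.* Let $\tau_*:=\min\{\tau_{c,\min},\tau_{g,comp}\}$. Each jump resets one timer from zero to at least $\tau_*$ and leaves the other unchanged. Resets of the same timer are thus at least $\tau_*$ apart, and $j\le2+2t/\tau_*$.

From $C\cap D$ a jump is possible, and every such jump lands in $C$. From $C\setminus D$, the affine flow (4) exists and stays in $C$ until a timer reaches zero. A solution from $C$ with bounded domain therefore has a final value or limit in $C$ and can be extended, which proves completeness.

Finally, flows in $C$ preserve $\mathcal W$. So do jumps, because (5) gives $z^+\in\mathcal U$, and (6) gives $u^+\in\mathcal U$ and $y_s^+\in\mathcal Y$ whenever $z,u\in\mathcal U$. ∎

## V. Convergence Analysis

Throughout this section, the stepsize $\gamma>0$ and the integer $\ell\ge1$ are arbitrary.

### A. Complete Hybrid Convergence

We first solve Problem 1 for $w(0,0)\in\mathcal W$. This is the setting of the proof in [1], which begins by identifying $\|\phi\|_{\mathcal A}$ with $\|x\|_{B_r(\tilde x)}$.

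**Theorem 1 (Complete Hybrid Convergence).** Let Assumption 1 hold, let $M\ge M_0$, and let $\phi$ be a solution to $\mathcal H_{FO}$ with $w(0,0)\in\mathcal W$. Then, for all $(t,j)\in\operatorname{dom}\phi$,
$$
\|\phi(t,j)\|_{\mathcal A}\le e^{-\rho t}\big(M_0\|\phi(0,0)\|_{\mathcal A}+(M_0-1)r\big). \tag{11}
$$
Consequently, (9) holds whenever $K\ge(M_0-1)r$, and this is the case for every
$$
M\ge M_0-1+e^{\rho\tau_{c,\min}}.
$$
If $\phi$ is maximal, then $\lim_{t+j\to\infty}\|\phi(t,j)\|_{\mathcal A}=0$.

*Proof.* Set $\xi:=x-\tilde x$ and $\delta:=\|\phi(0,0)\|_{\mathcal A}$. Jumps do not change $x$, so $\xi$ is a continuous function of $t$ alone, driven by a piecewise constant input. Since $A\tilde x+B\tilde u=0$, variation of constants gives
$$
\xi(t)=e^{At}\xi(0)+\int_0^te^{A(t-\sigma)}B\big(u(\sigma)-\tilde u\big)\,d\sigma. \tag{12}
$$
By Proposition 1, $u(\sigma)\in\mathcal U$, and hence $\|u(\sigma)-\tilde u\|\le d_{\mathcal U}$. By (2), the integral has norm at most $r_0(1-e^{-\rho t})$, where
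$$
r_0:=M_0\|B\|d_{\mathcal U}/\rho\le c\le r.
$$
Using $\|\xi(0)\|\le\delta+r$, we obtain
$$
\|\xi(t)\|-r\le M_0e^{-\rho t}(\delta+r)-re^{-\rho t}=e^{-\rho t}\big(M_0\delta+(M_0-1)r\big). \tag{13}
$$
The right-hand side is non-negative, and $\|\phi(t,j)\|_{\mathcal A}=\max\{0,\|\xi(t)\|-r\}$ because $w\in\mathcal W$. This proves (11), and the limit follows from Proposition 1.

It remains to compare constants. The first term of $K$ is at least $Mr$ because $e^{-\rho\tau_{c,\max}}\le a$. The subtracted term is $c(a+s)/a$, which is at most $r/a$ because $a\le1$. Thus
$$
K\ge(M-1/a)\,r, \tag{14}
$$
and this is at least $(M_0-1)r$ when $M\ge M_0-1+1/a$. ∎

**Remark 2.** The proof of (11) uses only $r\ge r_0$. It therefore also gives exponential convergence to $B_{r_0}(\tilde x)$, which is strictly smaller than $B_r(\tilde x)$ whenever $\|B\|d_{\mathcal U}>0$. Increasing $M$ serves only to match the form of (9), and it has no effect on this conclusion.

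**Remark 3.** The proof in [1] takes $M=M_0$. For that choice, (8) gives
$$
K-(M_0-1)r=c\Big[M_0\big(a-e^{-\rho\tau_{c,\max}}\big)+(1-a)(1-s/a)\Big].
$$
Theorem 1 yields (9) with $M=M_0$ whenever this quantity is non-negative, for instance when $s\le a$. Section VI shows that (9) can fail when it is negative.

### B. Global Convergence

A controller state that starts outside $\mathcal W$ contributes only a finite transient, which can be absorbed into $M$. Define
$$
T:=\tau_{g,comp}+2\tau_{c,\max},\qquad N:=e^{\rho T}\big(3+\|H\|+M_0\|B\|/\rho\big).
$$

**Theorem 2 (Global Complete Hybrid Convergence).** Let Assumption 1 hold and let $M\ge M_0+N$. Then every solution to $\mathcal H_{FO}$ satisfies (9). Every maximal solution that starts in $C$, including each one satisfying (10), has $\lim_{t+j\to\infty}\|\phi(t,j)\|_{\mathcal A}=0$.

*Proof.* Let $\delta:=\|\phi(0,0)\|_{\mathcal A}$. Each of the five components of $w$ starts within $\delta$ of its factor of $\mathcal W$, and flows do not increase these distances. A jump leaves a component unchanged, places it in its factor, copies $z$ into $u$, or sets $y_s=Hu+d$. Hence $u$, $z$, and the timers stay within $\delta$ of their factors, and $y_s$ stays within $\max\{1,\|H\|\}\delta$ of $\mathcal Y$. In the Euclidean norm, this gives $\|w\|_{\mathcal W}\le(3+\|H\|)\delta$.

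A solution that flows has its timers in their factors. Its first gradient jump occurs by time $\tau_{g,comp}$ and puts $z$ in $\mathcal U$. The next input jump puts $u$ in $\mathcal U$, and the input jump after that puts $y_s$ in $\mathcal Y$. Thus $w\in\mathcal W$ for $t>T$, and on the whole domain
$$
\|w(t,j)\|_{\mathcal W}\le(3+\|H\|)\,e^{\rho(T-t)}\delta. \tag{15}
$$

In (12), we now have $\|u(\sigma)-\tilde u\|\le d_{\mathcal U}+\delta$ for $\sigma\le T$, and $\|u(\sigma)-\tilde u\|\le d_{\mathcal U}$ afterward. The right-hand side of (13) therefore increases by at most
$$
\int_0^TM_0e^{-\rho(t-\sigma)}\|B\|\delta\,d\sigma\le\frac{M_0\|B\|}{\rho}\,e^{\rho(T-t)}\delta.
$$
Adding (15) gives
$$
\|\phi(t,j)\|_{\mathcal A}\le\|x(t,j)\|_{B_r(\tilde x)}+\|w(t,j)\|_{\mathcal W}\le e^{-\rho t}\big((M_0+N)\delta+(M_0-1)r\big).
$$
Since $M\ge M_0+N$ and $N\ge1/a$, inequality (14) gives $K\ge(M_0-1)r$, and (9) follows. Proposition 1 gives the limit. ∎

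### C. Convergence at the Rate $\rho_A$

We now specialize to the rate used in [1], which completes the solution to Problem 2.

**Corollary 1.** Let $A$ be Hurwitz and let $\rho=\rho_A$.

1. If the eigenvalues with real part $-\rho_A$ are semisimple, then there is an $M\ge1$ for which every solution satisfies (9).
2. Conversely, if one $M$ gives (9) for all maximal solutions satisfying (10), then (2) holds with $M_0=M$, and those eigenvalues are semisimple.
3. With or without semisimplicity, for all sufficiently large $M$, every maximal solution from $C$ has $\lim_{t+j\to\infty}\|\phi(t,j)\|_{\mathcal A}=0$. If $\|B\|d_{\mathcal U}>0$, then for each bounded set of initial conditions there is an $M$ for which all solutions from that set satisfy (9).

*Proof.* Part 1 follows from Remark 1 and Theorem 2.

For part 2, fix a maximal solution satisfying (10). By Proposition 1, it reaches every $t\ge0$. The sets $C$ and $D$ and the dynamics of $w$ do not involve $x$. Adding $\lambda e^{At}v$ to the $x$ component therefore gives another such solution, for any $v\in\mathbb R^n$ and $\lambda>0$. Apply (9) to it, divide by $\lambda$, and let $\lambda\to\infty$. Since $\mathcal A$ is bounded, we obtain $\|e^{At}v\|\le Me^{-\rho t}\|v\|$. Remark 1 then gives semisimplicity.

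For part 3, apply Theorem 2 at the rate $\rho_A/2$, and call the resulting radius $r'$. It shows that maximal solutions from $C$ converge to $B_{r'}(\tilde x)\times\mathcal W$, and that solutions from a bounded set are uniformly bounded. Now return to the rate $\rho_A$. If $\|B\|d_{\mathcal U}=0$, then $r=r'=0$. Otherwise $r\to\infty$ as $M\to\infty$. In both cases $r\ge r'$ for large $M$, which gives the limit.

If $\|B\|d_{\mathcal U}>0$, choose $M\ge(3+\|H\|)e^{\rho T}$ so large that $B_r(\tilde x)$ contains every $x$ trajectory from the given bounded set. Then $\|\phi\|_{\mathcal A}=\|w\|_{\mathcal W}$. Neither (14) nor (15) depends on Assumption 1. The first gives $K\ge0$, and the second then gives (9). ∎

**Remark 4.** The matrix $A$ simulated in [1, Sec. VI] is similar to a single Jordan block of order four with eigenvalue $-3$. For that plant, part 2 rules out (9) with $\rho=3$ and a uniform $M$. Theorem 2 applies with every $\rho\in(0,3)$, and part 3 applies with $\rho=3$.

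## VI. Examples

The proofs above do not depend on this section. The two examples show that, in the worst case, nothing is lost by ignoring the progress of gradient descent.

### A. The Additive Constant

Fix $\rho>0$ and $M\ge M_0\ge1$. For $\omega>0$, let
$$
A=\begin{bmatrix}-\rho&\omega M_0\\-\omega/M_0&-\rho\end{bmatrix},\qquad B=I_2,\qquad\Psi=-A.
$$
The matrix $e^{\rho t}e^{At}$ is a rotation conjugated by $\operatorname{diag}(M_0,1)$, so (2) holds and $\rho=\rho_A$. Since $H=I_2$, the constants $r$ and $K$ do not depend on $\omega$.

Start from $x=\tilde x+(0,r)^\top$, $u=z=\tilde u$, and $y_s=H\tilde u+d$, with timers as in (10). This point lies in $\mathcal A$. For large $\omega$, the time $t=\pi/(2\omega)$ precedes the first input jump, and at that time $\|x-\tilde x\|=M_0re^{-\rho t}$. Thus (9) requires
$$
K\ge\big(M_0-e^{\rho\pi/(2\omega)}\big)r.
$$
Letting $\omega\to\infty$ shows that the sufficient condition $K\ge(M_0-1)r$ in Theorem 1 is also necessary for (9) to hold throughout this family of plants.

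### B. The Radius

Let $A=-1$, $B=\Psi=Q_y=1$, $d=0$, and $\mathcal U=[0,1]$, so that we may take $M_0=\rho=r_0=1$. For $\varepsilon\in(0,1/3]$ and an integer $\ell\ge\varepsilon^{-2}$, set
$$
Q_u=\gamma=\varepsilon,\qquad\hat y=2\varepsilon,\qquad\tau_{g,comp}=1,\qquad\tau_{c,\min}=\tau_{c,\max}=\ell.
$$
The hypotheses of [1] hold, with $q=1-2\varepsilon^2+\varepsilon^2(1+\varepsilon)^2\in(7/9,1)$ and $\tilde x=2\varepsilon/(1+\varepsilon)$. Start from $x=u=y_s=z=0$ with timers as in (10), and take the gradient jump first whenever both timers expire.

This initial point lies in $\mathcal A$. For $M=M_0=1$ we have $K=(1-a)(1-s/a)<0$, because $q>e^{-2}$. Hence (9) fails at $(0,0)$ for that choice, and $M$ must sometimes exceed $M_0$.

The gradient in (5) is $\varepsilon z+y_s-2\varepsilon$. It is at most $-\varepsilon$ when $y_s=0$ and at least $\varepsilon$ when $y_s=1$. Each gradient jump therefore moves $z$ to $1-y_s$ or at least $\varepsilon^2$ toward it, and $z=1-y_s$ after $\ell$ such jumps. Input jumps thus map $(u,y_s)$ to $(1-y_s,u)$, which produces the cycle
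$$
(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).
$$
The input equals $1$ on infinitely many intervals of length $2\ell$. Since $x\ge0$,
$$
\limsup_{t\to\infty}|x(t)-\tilde x|\ge1-e^{-2\ell}-2\varepsilon.
$$
The right-hand side tends to $r_0=1$ as $\varepsilon\to0$. Under the hypotheses of [1], the radius $r_0$ in Remark 2 therefore cannot be replaced by $\theta r_0$ for any fixed $\theta<1$.

## VII. Conclusion

For plants with $\|e^{At}\|\le M_0e^{-\rho t}$, we derived the convergence bounds of [1], with an explicit $M$, from compactness of the input set and variation of constants. The argument uses the optimization step only through the fact that it takes values in $\mathcal U$. The second example shows that convergence to $\tilde x$ itself needs hypotheses beyond those of [1]. Finding sharp hypotheses of that kind for this model is a direction for future work.
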